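# Fully Calibrated Ensembling for Constrained Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibration lets a decision maker take a model's assessment of its own decisions at face value. A $d$-dimensional constrained optimization problem can have exponentially many actions, so existing ensembling methods for such problems condition only on single coordinates of the action. We determine the cost of conditioning on the *entire* action while matching the payoff of the best of $k$ policies. For every finite feasible set, context distribution and collection of policies, the sample complexity is characterized by one quantity, the *effective number of actions*. The same quantity governs full calibration, and it can be exponentially smaller than the number of actions that a good ensemble must use. We then give a simple method that needs no knowledge of the distribution: discard a few random coordinates of the policies' outputs and run polynomial regression on the rest. If those outputs are spectrally independent, this gives a fully calibrated ensemble that competes with every Lipschitz combination of the policies, in polynomial time for each fixed accuracy. For uniformly distributed binary actions the sample complexity is $d^{\Theta(\log(1/\varepsilon)/\varepsilon)}$, while for actions drawn from a code it is exponential in $d$.

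## 1 Introduction

Consider a network operator who forecasts the value of each link and then selects the spanning tree of highest forecast value. Several models are available, and the operator would like to merge them. The merged model should earn as much as any of its parts. It should also be credible: when it recommends a particular tree, its forecasts should be correct on average *given that recommendation*. Otherwise the operator may have reason to overrule it.

Globus-Harris, Gupta, Kearns and Roth [1] introduced this ensembling problem for linear objectives under arbitrary constraints. Methods that debias a model on each action separately have costs polynomial in the number of actions [2, 3]. To avoid these costs, [1] conditions on one coordinate of the action at a time.

The two requirements can be far apart. Let $x$ be uniform on the feasible set $\{0,1\}^d$, with $d\ge2$, and let $\chi(x)\in\{\pm1\}$ be its parity. Suppose the labels are $y=\frac13(2x-\mathbf 1)+\frac23\chi(x)\mathbf 1$. The model $h(x)=\frac13(2x-\mathbf 1)$ recommends the action $x$, earns $d/6$, and is exactly unbiased given any one coordinate of its action. Yet an operator who sees only the recommendation can earn $d/3$, by playing $\mathbf 1$ when $\chi=1$ and $\mathbf 0$ otherwise.

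In this paper we ask when the guarantee conditional on the whole action is affordable.

### 1.1 Our Results

We measure payoffs and biases per coordinate and write $\varepsilon$ for the target accuracy.

Our first result applies to every instance. To the distribution of a policy's actions we attach a number, the value of an explicit convex program. Let $A(\varepsilon)$ be its maximum over the $k$ policies. If the context distribution is known, the optimal number of labeled samples satisfies
$$c\,A(C\varepsilon)\ \le\ n(\varepsilon)\ \le\ C\,\frac{A(c\varepsilon)+\log(2k)}{\varepsilon^2}$$
for universal constants $c,C$ (Theorem 1). The upper bound delivers full calibration, which conditions on the whole prediction vector. The lower bound applies to any learner that is merely unbiased given its action. Thus, up to the slack in this display, calibrating for one optimizer is never cheaper than calibrating fully. The same quantity governs swap regret when the problem has an additional block of unconstrained coordinates (Corollary 1).

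The method behind the upper bound slightly perturbs the best policy. This preserves its payoff, but it can erase the fine detail, such as the parity above, that makes conditional means hard to learn. The lower bound shows that no learner can substantially improve on perturbation followed by a linear estimator.

Evaluating $A$ shows that counting actions gives the wrong answer (Theorem 2). For uniform actions on $\{0,1\}^d$, the sample complexity is $d^{\Theta(\log(1/\varepsilon)/\varepsilon)}$. For actions uniform on an error-correcting code, a much *smaller* set, it is exponential in $d$. In particular, some relaxation like that of [1] is necessary for bounds polynomial in both $d$ and $1/\varepsilon$.

Our second method is computationally efficient and does not know the distribution (Theorem 3). It assumes only that the policies' outputs are spectrally independent. This holds for product distributions, random spanning trees, random matroid bases and many high-temperature graphical models. The labels are arbitrary. For fixed $\varepsilon$, the method runs in polynomial time and returns a deterministic, fully calibrated model that calls the optimizer once per decision. It competes with every Lipschitz rule for combining the outputs, a benchmark that can far exceed the best single policy.

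### 1.2 Related Work

Decision calibration is due to Zhao et al. [2], and the reduction to coordinates for linear objectives appears in Noarov et al. [4]. Earlier results on full calibration in the batch setting are mostly negative. Testing it takes exponentially many samples [5], and combining it with multiaccuracy can require exponential circuit size [6]. Bairaktari and Nguyen [7] recalibrate a multiclass model from polynomially many samples when errors are aggregated over bins in $\ell_p$ for $p>1$. They exclude the endpoint $p=1$, which is the aggregation used here. Online algorithms achieve full calibration in polynomially many rounds at fixed accuracy [8, 9, 10], but they do not preserve the payoff of a context-dependent policy. Without that requirement, the batch problem is solved by predicting the label mean. Perturbing a low-dimensional predictor to smooth its calibration function is a known idea; see, for example, [11]. We know of no earlier instance-wise characterization for our problem.

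Theorem 1 has the form of the fixed-distribution bounds of Benedek and Itai [12]. Its proof uses Krivine's tensorization from the theory of Grothendieck's inequality [13] and an information inequality from adaptive data analysis [14, 15].

Our second method combines the random subspace method [16] with the low-degree algorithm [17]. It relies on high-degree functions decaying under erasure. Chandrasekaran, Gaitonde, Moitra and Vasilyan [18] proved such decay under a pinned Poincaré inequality. Lemma 5 is a version for spectral independence [19], and we include its proof. It combines the comparison of up and down walks [20, 21] with a monotonicity of Rayleigh quotients as in [22].

## 2 Preliminaries

Pairs $(x,y)\in\mathcal X\times[-1,1]^d$ are drawn from a distribution with context marginal $\mu$. The feasible set $\Omega\subseteq[0,1]^d$ is finite but otherwise arbitrary, and an action $a$ earns $a\cdot y$. We are given policies $\pi_1,\dots,\pi_k:\mathcal X\to\Omega$, and $\nu_i$ denotes the law of $\pi_i(x)$.

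An *ensemble* is a possibly randomized map from $x$ to a prediction $h\in[-1,1]^d$ and an action $a\in\arg\max_{a'\in\Omega}a'\cdot h$. Our algorithms break ties by a fixed rule. The regret of an ensemble is
$$\mathrm{reg}=\tfrac1d\Big(\max_i\mathbb E[\pi_i(x)\cdot y]-\mathbb E[a\cdot y]\Big).$$
The error terms in [1] also scale linearly with $d$.

### 2.1 Consistency Conditions

**Definition 1 (Errors).** The calibration error, action bias and swap regret of an ensemble are
$$\mathrm{cal}=\tfrac1d\,\mathbb E\big\|\mathbb E[y-h\mid h,a]\big\|_1,\qquad \mathrm{act}=\tfrac1d\,\mathbb E\big\|\mathbb E[y-h\mid a]\big\|_1,$$
$$\mathrm{swap}=\tfrac1d\max_{\phi:\Omega\to\Omega}\mathbb E[(\phi(a)-a)\cdot y].$$

We have $\mathrm{swap}\le\mathrm{act}\le\mathrm{cal}$. The first inequality holds because $(\phi(a)-a)\cdot h\le0$ and $\|\phi(a)-a\|_\infty\le1$. The second is Jensen's inequality.

Both of our methods estimate the mean label given a signal. The next lemma shows that this suffices.

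**Lemma 1.** Let $z$ be a possibly randomized function of $x$, and let $g(z)=\mathbb E[y\mid z]$. Suppose $(h,a)$ is a function of $z$, and put $\Delta=\frac1d\mathbb E\|h-g(z)\|_1$. Then $\mathrm{cal}\le\Delta$. Moreover, for every map $\xi$ with values in $\operatorname{conv}\Omega$,
$$\mathbb E[a\cdot y]\ge\mathbb E[\xi(z)\cdot y]-d\Delta.$$

*Proof.* The first claim is Jensen's inequality. For the second, $(\xi-a)\cdot h\le0$ gives $\mathbb E[(\xi-a)\cdot y]=\mathbb E[(\xi-a)\cdot g]\le\mathbb E[(\xi-a)\cdot(g-h)]\le d\Delta$. ∎

## 3 The Effective Number of Actions

Fix a distribution $\nu$ on $\Omega$ with support $U$, and write $\mathbb E_u$ for expectation over $u\sim\nu$. A *perturbation* is a Markov kernel $q(z|u)$ from $U$ to $\Omega$, with mean $\bar q(u)=\sum_zq(z|u)z$. A *weighting* is any real function $b(z|u)$. Define
$$\mathrm{shift}(q)=\tfrac1d\,\mathbb E_u\|\bar q(u)-u\|_1,\qquad \mathrm{size}(b)=\sum_z\big(\mathbb E_u\,b(z|u)^2\big)^{1/2},$$
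$$\mathrm{gap}(q,b)=\max_{f:U\to[-1,1]}\ \sum_z\Big|\mathbb E_u\big[(q(z|u)-b(z|u))f(u)\big]\Big|.$$
The shift bounds the payoff lost by perturbing. The gap, a cut norm, bounds the bias from weighting samples by $b$ in place of $q$. The size bounds the sampling error of those weights.

**Definition 2 (Effective Number of Actions).**
$$A_\nu(\varepsilon)=\min\big\{\mathrm{size}(b)^2:\ \mathrm{shift}(q)+\mathrm{gap}(q,b)\le\varepsilon\big\}.$$

Taking $q$ and $b$ to be the identity gives $A_\nu(\varepsilon)\le(\sum_u\sqrt{\nu(u)})^2\le|U|$. A spectral bound can be far smaller.

**Lemma 2.** Suppose $\mathrm{shift}(q)\le\varepsilon/2$ and the operator $f\mapsto\mathbb E[f(u)\mid z]$, between the $L^2$ spaces of $u$ and $z$, has at most $R$ singular values above $\varepsilon/2$. Then $A_\nu(\varepsilon)\le R$.

### 3.1 A Dual Description

For $N>0$, let $\mathcal S_N$ be the compact convex set of positive semidefinite $U\times U$ matrices $\Sigma$ satisfying
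$$\Sigma_{uu}\le1\ \text{ for all }u,\qquad \Sigma\preceq\operatorname{diag}\big(1/(N\nu(u))\big).$$
Equivalently, $\Sigma$ is the Gram matrix of vectors $w_u$ with $\|w_u\|\le1$ and $\mathbb E_u\langle w_u,v\rangle^2\le\|v\|^2/N$ for all $v$. Such an embedding has little variance in any one direction. The amount of it that survives a perturbation is
$$\psi(q,\Sigma)=\sum_z\big\|\mathbb E_u[q(z|u)w_u]\big\|=\mathbb E_z\big\|\mathbb E[w_u\mid z]\big\|.$$
Each summand is a seminorm in $q$ and the square root of a linear function of $\Sigma$. Hence $\psi$ is continuous, convex in $q$ and concave in $\Sigma$.

The next lemma turns an embedding into a bounded random function, which will supply our hard labels.

**Lemma 3.** For each $\Sigma\in\mathcal S_N$ there is an odd map $F$ from a Euclidean space to $[-1,1]^U$ such that:

1. For a standard Gaussian $G$ and all $c\in\mathbb R^U$, $\ \mathbb E\big|\sum_uc_uF_u(G)\big|\ge\frac15\big\|\sum_uc_uw_u\big\|$.
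2. For all $g,g'$, $\ \mathbb E_u(F_u(g)-F_u(g'))^2\le\frac\kappa N\|g-g'\|^2$, where $\kappa=\arcsin1<1.58$.

**Lemma 4.** For all $q$, $b$ and $\Sigma\in\mathcal S_N$,
$$\psi(q,\Sigma)\le5\,\mathrm{gap}(q,b)+\mathrm{size}(b)/\sqrt N.\tag{1}$$
Conversely, for every $q$,
$$\min_b\Big[\mathrm{gap}(q,b)+\mathrm{size}(b)/\sqrt N\Big]\le\sqrt2\max_{\Sigma\in\mathcal S_N}\psi(q,\Sigma).\tag{2}$$

Appendix A proves Lemmas 2–4.

## 4 Ensembling with Known Action Distributions

**Interaction Model.** The learner knows $\Omega$, $\mu$ and the policies, and receives $n$ independent labeled samples. For $\mathrm{err}\in\{\mathrm{cal},\mathrm{act},\mathrm{swap}\}$, let $n_{\mathrm{err}}(\varepsilon)$ be the least $n\ge1$ for which some learner achieves $\mathbb E[\mathrm{reg}]\le\varepsilon$ and $\mathbb E[\mathrm{err}]\le\varepsilon$ for every conditional law of the labels. These expectations are over training. Put $A(\varepsilon)=\max_iA_{\nu_i}(\varepsilon)$.

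**Theorem 1.** For every $\Omega$, $\mu$, $\pi_1,\dots,\pi_k$ and $\varepsilon\in(0,1)$,
$$\frac{A(53\varepsilon)}{53^2}\ \le\ n_{\mathrm{act}}(\varepsilon)\ \le\ n_{\mathrm{cal}}(\varepsilon)\ \le\ \frac{9A(\varepsilon/3)+18\ln k}{\varepsilon^2}+2.$$

### 4.1 Ensembling Policies

The algorithm uses $\mu$ only through the action distributions $\nu_i$.

> **Algorithm 1: Perturb and Reweight**
>
> 1. Using $n_1=\lceil18\ln k/\varepsilon^2\rceil$ samples, select the policy $\pi$ of highest empirical payoff. Let $\nu$ be its action distribution.
> 2. Take $(q,b)$ attaining $A_\nu(\varepsilon/3)$, and let $P(z)=\mathbb E_u\,q(z|u)$.
> 3. Using $n_2=\lfloor9A(\varepsilon/3)/\varepsilon^2\rfloor+1$ fresh samples, set $\hat g(z)=\frac1{n_2P(z)}\sum_t b(z|\pi(x_t))\,y_t$ whenever $P(z)>0$. Clip each coordinate to $[-1,1]$.
> 4. On input $x$, draw $z\sim q(\cdot|\pi(x))$, predict $h=\hat g(z)$, and optimize.

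*Proof of the upper bound.* Normalized payoffs lie in $[-1,1]$. By Hoeffding's maximal inequality, step 1 contributes at most $\varepsilon/3$ to the expected regret.

Fix a coordinate $l$ and let $f(u)=\mathbb E[y_l\mid\pi(x)=u]$. With $g(z)=\mathbb E[y\mid z]$, we have $P(z)g_l(z)=\mathbb E_u[q(z|u)f(u)]$. Before clipping, $P(z)\hat g_l(z)$ has mean $\mathbb E_u[b(z|u)f(u)]$ and variance at most $\mathbb E_u b(z|u)^2/n_2$. Clipping can only reduce the error. Summing over $z$ and averaging over $l$ gives
$$\mathbb E\Delta\le\mathrm{gap}(q,b)+\mathrm{size}(b)/\sqrt{n_2}\le\mathrm{gap}(q,b)+\varepsilon/3.$$
Also, $\mathbb E[z\cdot y]\ge\mathbb E[\pi(x)\cdot y]-d\cdot\mathrm{shift}(q)$. Since $\mathrm{shift}+\mathrm{gap}\le\varepsilon/3$, Lemma 1 with $\xi(z)=z$ gives $\mathbb E[\mathrm{cal}]\le\varepsilon$ and $\mathbb E[\mathrm{reg}]\le\varepsilon$. ∎

### 4.2 Optimality

A learner chooses its actions, and therefore the events on which it is tested, after seeing the data. We first use the minimax theorem to find a prior over labels that is hard for all fixed choices at once. We then show that the data barely helps, using the following consequence of Gaussian concentration and [15, Lemma 1].

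**Fact 1.** Let $G$ be a standard Gaussian vector, let $W$ be jointly distributed with $G$, and let $G'$ be a copy of $G$ independent of $W$. If $\ell(w,\cdot)$ is $\sigma$-Lipschitz for every $w$, then
$$\mathbb E\,\ell(W,G')\le\mathbb E\,\ell(W,G)+\sigma\sqrt{2I(W;G)}.$$

*Proof of the lower bound.* Suppose a learner achieves $\mathbb E[\mathrm{reg}]\le\varepsilon$ and $\mathbb E[\mathrm{act}]\le\varepsilon$ from $n$ samples. Fix any constituent policy $\pi$, with action distribution $\nu$, and set $N=n/\varepsilon^2$.

*Step 1: choosing the prior.* For $s:U\to[-1,1]^d$ and $\Sigma\in\mathcal S_N$, let
$$\Psi(q;s,\Sigma)=\tfrac1{2d}\,\mathbb E_u\big[(u-\bar q(u))\cdot s(u)\big]+\tfrac1{10}\psi(q,\Sigma).$$
This function is continuous, convex in $q$ and concave in $(s,\Sigma)$, on compact convex domains. By the minimax theorem, we can fix $(s,\Sigma)$ such that every $q$ satisfies
$$\Psi(q;s,\Sigma)\ge V:=\min_{q'}\Big[\tfrac12\mathrm{shift}(q')+\tfrac1{10}\max_{\Sigma'\in\mathcal S_N}\psi(q',\Sigma')\Big].$$
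By (2) and $10\sqrt2<15$,
$$\min_{q,b}\Big[\mathrm{shift}(q)+\mathrm{gap}(q,b)+\mathrm{size}(b)/\sqrt N\Big]\le15V.\tag{3}$$
Take $F$ from Lemma 3, and let $G=(G_1,\dots,G_d)$ consist of independent standard Gaussian vectors. Given $x$ with $\pi(x)=u$, draw the labels $y_l\in\{\pm1\}$ independently with means
$$f_l(u)=\tfrac12\big(s_l(u)+F_u(G_l)\big).$$

*Step 2: fixed ensembles.* Let $W$ consist of the sample and the learner's coins. The resulting ensemble determines $q(z|u)=\Pr[a=z\mid\pi(x)=u]$ and $c_l(z)=\mathbb E[h_l\mathbf 1\{a=z\}]$. Both are functions of $W$ alone. Define
$$\ell(W,G)=\frac1d\sum_{l,z}\Big|\mathbb E_u[q(z|u)f_l(u)]-c_l(z)\Big|+\frac1d\,\mathbb E_u\big[(u-\bar q(u))\cdot f(u)\big].$$
The first term equals $\mathrm{act}$, and the second is at most $\mathrm{reg}$. Therefore $\mathbb E\,\ell(W,G)\le2\varepsilon$.

Now replace $G$ by an independent copy $G'$. Since $F$ is odd, $F(G'_l)$ is symmetric and has mean zero. A symmetric random variable $Y$ satisfies $\mathbb E|Y+c|\ge\mathbb E|Y|$ for every constant $c$. Part 1 of Lemma 3 therefore gives, for every $W$,
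$$\mathbb E_{G'}\,\ell(W,G')\ge\Psi(q;s,\Sigma)\ge V.$$

*Step 3: the value of the data.* Changing $f$ to $f'$ changes $\ell$ by at most $\frac2d\sum_l\mathbb E_u|f_l-f'_l|$. By part 2 of Lemma 3 and Cauchy–Schwarz, $\ell(W,\cdot)$ is $\sqrt{\kappa/(Nd)}$-Lipschitz. The contexts and coins are independent of $G$, and the labels consist of $nd$ bits. Hence $I(W;G)\le nd\ln2$, and Fact 1 gives
$$V\le2\varepsilon+\sqrt{2\kappa\ln2\cdot n/N}\le3.5\varepsilon.$$
By (3), some pair $(q,b)$ has $\mathrm{shift}+\mathrm{gap}\le53\varepsilon$ and $\mathrm{size}(b)\le53\varepsilon\sqrt N=53\sqrt n$. Thus $A_\nu(53\varepsilon)\le53^2n$. ∎

Swap regret can be trivially small if the constraints leave no useful deviations. Once there is room to deviate, it has the same cost.

**Corollary 1.** For the feasible set $\Omega\times\{0,1\}^d$ and the policies $(\pi_i,\mathbf 0)$,
$$\frac{A(128\varepsilon)}{128^2}\le n_{\mathrm{swap}}(\varepsilon)\le\frac{9A(\varepsilon/3)+18\ln k}{\varepsilon^2}+2,$$
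where $A$ refers to the original policies. The lower bound holds even for learners that output an arbitrary randomized policy and no predictions.

### 4.3 Two Examples

**Theorem 2.** Let $\Omega=\{0,1\}^d$ and $k=1$. There is a universal $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$:

1. If $\nu_1$ is uniform on $\Omega$ and $d\ge\varepsilon^{-3}$, then $n_{\mathrm{act}}(\varepsilon)$ and $n_{\mathrm{cal}}(\varepsilon)$ are both $d^{\Theta(\log(1/\varepsilon)/\varepsilon)}$.
2. If $\nu_1$ is uniform on a set $U$ with pairwise Hamming distances at least $d/4$, then $n_{\mathrm{act}}(\varepsilon)\ge|U|/106^2$. Such sets exist with $|U|\ge e^{d/8}$.

In part 1, the ensemble does not succeed by using few actions. If $y=2\pi_1(x)-\mathbf 1$, regret at most $\varepsilon$ forces $a$ to be within expected Hamming distance $\varepsilon d$ of $\pi_1(x)$. The entropy of $a$ is then at least $(1-H_2(\varepsilon))d$ bits, where $H_2$ is the binary entropy. So the ensemble is calibrated across exponentially more actions than it has samples.

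Appendix A proves Corollary 1 and Theorem 2.

## 5 Ensembling with Unknown Action Distributions

**Interaction Model.** The learner now knows nothing about $\mu$. For each context it observes a *summary* $X=X(x)\in\Gamma^D$ of the constituents' outputs, where $\Gamma$ is a finite alphabet with $|\Gamma|\ge2$. With black box access and $\Omega\subseteq\{0,1\}^d$, a natural choice is $D=d$ and
$$X_e=(\pi_1(x)_e,\dots,\pi_k(x)_e)\in\{0,1\}^k.\tag{4}$$
With white box access, the summary can also contain discretized predictions.

**Definition 3 (Spectral Independence [19]).** For $\eta\ge0$, the summary is *$\eta$-spectrally independent* if, after conditioning on any attainable values of any set of coordinates, all real functions $\varphi_e$ satisfy
$$\operatorname{Var}\Big(\sum_e\varphi_e(X_e)\Big)\le(1+\eta)\sum_e\operatorname{Var}\varphi_e(X_e).$$

Independent coordinates give $\eta=0$. In (4), this still allows arbitrary correlation among the $k$ policies within a coordinate. A random basis of a matroid, drawn with probability proportional to a product of element weights, has $\eta=1$ (see Appendix A). A pinned Poincaré inequality implies the condition by applying it to sums, so the graphical models of [18] are covered too.

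**Definition 4 (Lipschitz Rule).** A map $\phi$ from summaries to $\operatorname{conv}\Omega$ is *$L$-Lipschitz* if there are weights $\lambda_e\ge0$ with $\sum_e\lambda_e\le L$ such that, for all attainable $X,X'$,
$$\|\phi(X)-\phi(X')\|_1\le d\sum_e\lambda_e\mathbf 1\{X_e\ne X'_e\}.$$

Under (4), every feasible rule that acts coordinate by coordinate is $1$-Lipschitz. This includes each constituent policy, feasible coordinate-wise votes, and feasible rules that follow a different specialist on each coordinate.

### 5.1 Ensembling Policies

A function has *degree $r$* if it is a sum of functions of at most $r$ coordinates each. Given $\varepsilon\in(0,1)$, $L\ge1$ and $\eta$, set
$$p=\frac\varepsilon{4L},\qquad\delta=\frac\varepsilon{12},\qquad J=\lceil\delta^{-2}\rceil,\qquad r=\big\lceil4J\ln(1/\delta)\,p^{-1-2\eta}\big\rceil.$$

> **Algorithm 2: Erase and Regress**
>
> 1. If $D\le r$, let $S=[D]$. Otherwise let $m=\lfloor pD/J\rfloor$, draw $t$ uniformly from $\{0,\dots,J-1\}$, and draw a uniformly random $S\subseteq[D]$ of size $j=D-\lceil pD\rceil-tm$.
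> 2. Fit each label coordinate by least squares over degree-$r$ functions of $X_S$. Clip the fit to $[-1,1]$.
> 3. Output the fitted model $h$ and the policy it induces.

The set $S$ is drawn once, so the trained ensemble is deterministic. Beyond evaluating the constituents, training makes no calls to the optimizer.

### 5.2 Calibration and Utility Guarantees

**Theorem 3.** Suppose $X$ is $\eta$-spectrally independent. For any law of the labels, Algorithm 2 uses $(D|\Gamma|)^{O(r)}$ samples and $d\,(D|\Gamma|)^{O(r)}$ arithmetic operations. In expectation over training, it achieves
$$\mathrm{cal}\le\varepsilon\qquad\text{and}\qquad\mathbb E[a\cdot y]\ge\sup_{L\text{-Lipschitz }\phi}\mathbb E[\phi(X)\cdot y]-\varepsilon d.$$

To compete only with the best constituent, we can select it as in Algorithm 1 and use its action as the summary. Running both stages at accuracy $\varepsilon/2$ gives the following.

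**Corollary 2.** Suppose $\Omega\subseteq\{0,1\}^d$ and each $\nu_i$ is $\eta$-spectrally independent. Without knowledge of the $\nu_i$, one can achieve $\mathbb E[\mathrm{cal}]\le\varepsilon$ and $\mathbb E[\mathrm{reg}]\le\varepsilon$ from
$$(2d)^{O_\eta(\varepsilon^{-3-2\eta}\log(2/\varepsilon))}+O(\varepsilon^{-2}\log k)$$
samples, in time polynomial in this number and $k$.

The function $\mathbb E[y\mid X]$ is arbitrary, so we must show that erasure alone makes it learnable. Order the coordinates uniformly at random, let $S_i$ be the set of the first $i$, and put $Z_i=(S_i,X_{S_i})$. Then $(x,y)\to Z_D\to\dots\to Z_0$ is a Markov chain. Below, $\|\cdot\|_2$ denotes the $L^2$ norm of a random variable.

**Lemma 5.** Suppose $X$ is $\eta$-spectrally independent, $pD\ge2\eta$, and $r,m\le j\le(1-p)D$. If $H$ is a function of $Z_j$ with $\mathbb E[H\mid Z_r]=0$, then
$$\big\|\mathbb E[H\mid Z_{j-m}]\big\|_2^2\le\exp\big(-mrp^{2\eta}/D\big)\,\|H\|_2^2.$$

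The proof is in Appendix A. We also use a standard regression bound.

**Fact 2 ([23, Theorem 11.3]).** For responses in $[-1,1]$, clipped least squares over a $K$-dimensional linear space has expected squared $L^2$ distance at most $CK(1+\ln n)/n+8\alpha$ from the regression function. Here $\alpha$ is the squared distance from the regression function to the space, and $C$ is universal.

*Proof of Theorem 3.* Fix a label coordinate $l$. We claim that the squared distance from $\mathbb E[y_l\mid X_S]$ to the degree-$r$ functions of $X_S$ is at most $4\delta^2$ on average over $S$. If $D\le r$, this distance is zero.

Otherwise $pD>pr\ge\max\{J,2\eta\}$, using $p\le1/4$. Hence $m\ge\max\{1,pD/(2J)\}$, $\ pD\le D-j\le2pD$, and $m\le j$. Put $g_i=\mathbb E[y_l\mid Z_i]$ and fix $j$. For each set $S$ of size $j$, let $H(S,\cdot)$ be the residual of $g_j(S,\cdot)$ after orthogonal projection onto the degree-$r$ functions of $X_S$.

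If $j\le r$, then $H=0$. If $j>r$, then $H(S,\cdot)$ has mean zero given any $r$ coordinates in $S$, so $\mathbb E[H\mid Z_r]=0$. Lemma 5 and the choice of $r$ give $\|\mathbb E[H\mid Z_{j-m}]\|_2\le\delta\|H\|_2$. Therefore
$$\|H\|_2^2=\mathbb E[Hg_j]=\mathbb E[H(g_j-g_{j-m})]+\mathbb E[Hg_{j-m}]\le\|H\|_2\big(\|g_j-g_{j-m}\|_2+\delta\big).$$
By the Markov property, $\|g_j-g_{j-m}\|_2^2=\|g_j\|_2^2-\|g_{j-m}\|_2^2$. Over the $J$ choices of $t$, these differences telescope to at most $1$. So the average of $\|H\|_2^2$ is at most $2/J+2\delta^2\le4\delta^2$, proving the claim.

The regression space has dimension $K\le(D|\Gamma|+1)^r$. With $n=O(K\delta^{-2}\log(K/\delta))$ samples, Fact 2 bounds the expected squared error in each coordinate by $36\delta^2$. Thus Lemma 1 applies to $z=X_S$ with $\mathbb E\Delta\le6\delta=\varepsilon/2$. This proves calibration.

For utility, fix $\phi$ and take $\xi(X_S)=\mathbb E[\phi(X)\mid X_S]\in\operatorname{conv}\Omega$. Then $\|\xi(X_S)-\phi(X)\|_1\le d\sum_{e\notin S}\lambda_e$. Each coordinate is erased with probability at most $2p$, so this bound has mean at most $2pLd=\varepsilon d/2$. Lemma 1 loses at most a further $\varepsilon d/2$. ∎

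## 6 Discussion of Limitations

Theorem 1 is a statistical result. Its upper bound assumes known action distributions and solves a convex program that may be exponentially large. Its two bounds differ by a factor of order $\varepsilon^{-2}$, a constant rescaling of $\varepsilon$, and the cost of selecting a policy. Algorithm 2 is efficient only for fixed accuracy, and its exponent is too large for practical use. Theorem 2 shows that the exponent must grow polynomially in $1/\varepsilon$, but we do not determine its optimal dependence on $\eta$.

Errors of size $\varepsilon d$ are informative only when payoffs are of order $d$, so very sparse actions call for a finer analysis. Finally, our methods achieve calibration partly by discarding information. In the opening example, they remove the parity from the recommendation and do not learn to profit from it. The lower bound shows why this is unavoidable in general when samples are limited.

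## A Proofs

**Proof of Lemma 2.** Let $P$ be the law of $z$. The singular value decomposition reads
$$q(z|u)=P(z)\sum_i\sigma_i\alpha_i(z)\beta_i(u),$$
where $0\le\sigma_i\le1$ and the $\alpha_i$ and $\beta_i$ are orthonormal in $L^2(P)$ and $L^2(\nu)$. Let $b$ keep the terms with $\sigma_i>\varepsilon/2$. The remainder has operator norm at most $\varepsilon/2$, so $\mathrm{gap}(q,b)\le\varepsilon/2$. By Jensen's inequality,
$$\mathrm{size}(b)=\mathbb E_z\Big(\sum_{\sigma_i>\varepsilon/2}\sigma_i^2\alpha_i(z)^2\Big)^{1/2}\le\sqrt R.\qquad∎$$

**Proof of Lemma 3.** On $[-1,1]$, write $\operatorname{arcsinh}t=\sum_{i\text{ odd}}\gamma_it^i$. Then $\sum_i|\gamma_i|t^i=\arcsin t$ and $\sum_i|\gamma_i|=\kappa$. Following Krivine, for $u\in U$ and a unit vector $v$, define
$$\tilde w_u=\bigoplus_i|\gamma_i|^{1/2}w_u^{\otimes i},\qquad\tilde v=\bigoplus_i\operatorname{sign}(\gamma_i)|\gamma_i|^{1/2}v^{\otimes i}.$$
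These satisfy $\|\tilde w_u\|^2\le\kappa=\|\tilde v\|^2$ and $\langle\tilde w_u,\tilde v\rangle=\operatorname{arcsinh}\langle w_u,v\rangle$. On the finite-dimensional span of the $\tilde w_u$, set
$$F_u(g)=e^{(\|\tilde w_u\|^2-\kappa)/2}\sin\langle\tilde w_u,g\rangle.$$
This function is odd and bounded by $1$.

For centered jointly Gaussian $\alpha,\beta$,
$$\mathbb E[\sin\alpha\sin\beta]=e^{-(\operatorname{Var}\alpha+\operatorname{Var}\beta)/2}\sinh\operatorname{Cov}(\alpha,\beta).$$
Extend $G$ by one independent coordinate if necessary, so that $\langle\tilde v,G\rangle$ is defined. Then $\mathbb E[F_u(G)\sin\langle\tilde v,G\rangle]=e^{-\kappa}\langle w_u,v\rangle$. Since the sine is bounded by $1$,
$$\mathbb E\Big|\sum_uc_uF_u(G)\Big|\ge e^{-\kappa}\Big\langle\sum_uc_uw_u,v\Big\rangle.$$
Optimizing over $v$ proves part 1, because $e^\kappa<5$.

For part 2, let $\Lambda=\operatorname{diag}(1/(N\nu(u)))$, and let $\circ$ denote the entrywise product. By the Schur product theorem, $\Sigma^{\circ i}\preceq\Lambda\circ\Sigma^{\circ(i-1)}\preceq\Lambda$. So the Gram matrix $\sum_i|\gamma_i|\Sigma^{\circ i}$ of the $\tilde w_u$ is at most $\kappa\Lambda$. Equivalently, $\mathbb E_u\langle\tilde w_u,g\rangle^2\le\kappa\|g\|^2/N$ for all $g$. The claim follows because the sine is $1$-Lipschitz. ∎

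**Proof of Lemma 4.** For (1), write $q=(q-b)+b$. By Lemma 3,
$$\sum_z\big\|\mathbb E_u[(q-b)(z|u)w_u]\big\|\le5\,\mathbb E_G\sum_z\big|\mathbb E_u[(q-b)(z|u)F_u(G)]\big|\le5\,\mathrm{gap}(q,b).$$
For every unit $v$, Cauchy–Schwarz gives $\mathbb E_u[b(z|u)\langle w_u,v\rangle]\le(\mathbb E_ub(z|u)^2/N)^{1/2}$. Maximizing over $v$ and summing over $z$ completes the proof of (1).

For (2), use the pairing $\langle q,M\rangle=\sum_z\mathbb E_u[q(z|u)M(z,u)]$. The left side of (2) is the infimal convolution of two norms, so its dual ball is the intersection of their dual balls. It therefore equals $\langle q,M\rangle$ for some $M$ with two properties:

- $M$ is a convex combination $\sum_t\theta_t\,\sigma_t(z)f_t(u)$ with $|\sigma_t|,|f_t|\le1$.
- $\mathbb E_uM(z,u)^2\le1/N$ for every $z$.

Put $v_z=(\sqrt{\theta_t}\sigma_t(z))_t$ and $w_u=(\sqrt{\theta_t}f_t(u))_t$. These vectors have norm at most $1$, and $M(z,u)=\langle v_z,w_u\rangle$. Define
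$$C=\mathbb E_uw_uw_u^\top,\qquad B=(I+NC)^{1/2},\qquad w'_u=B^{-1}w_u,\qquad v'_z=Bv_z.$$
Then $\|w'_u\|\le1$ and $\mathbb E_uw'_uw_u'^\top=C(I+NC)^{-1}\preceq I/N$. So the Gram matrix $\Sigma$ of the $w'_u$ lies in $\mathcal S_N$. Moreover, $\|v'_z\|^2=\|v_z\|^2+N\,\mathbb E_uM(z,u)^2\le2$. Hence
$$\langle q,M\rangle=\sum_z\big\langle v'_z,\mathbb E_u[q(z|u)w'_u]\big\rangle\le\sqrt2\,\psi(q,\Sigma).\qquad∎$$

**Proof of Corollary 1.** Padding actions with zeros does not increase $A$, so the upper bound follows from Theorem 1.

For the lower bound, keep $N$, $s$, $\Sigma$, $V$ and $F$ from Section 4.2. Use $\pm1$ labels, with means $s(u)/2$ on the first block and $f_l(u)=F_u(G_l)$ on the second. Write the learner's action as $(z,z')$, and let $q(z|u)$ be the conditional law of its first block. Consider the deviation that keeps $z$ and replaces $z'$ by the best function of $z$. Since errors are now normalized by $2d$, the quantity $2(\mathrm{swap}+\mathrm{reg})$ is at least
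$$\ell(W,G)=\frac1d\sum_{l,z}\big(\mathbb E_u[q(z|u)f_l(u)]\big)_++\frac1{2d}\mathbb E_u[(u-\bar q(u))\cdot s(u)]-\frac2d\mathbb E[z'\cdot f(u)].$$
For an independent $G'$, the last term has mean zero, and each positive part has half the mean of the corresponding absolute value. So $\mathbb E_{G'}\ell(W,G')\ge\Psi(q;s,\Sigma)\ge V$.

The function $\ell(W,\cdot)$ is $3\sqrt{\kappa/(Nd)}$-Lipschitz, and only $nd$ label bits depend on $G$. Fact 1 gives $V\le4\varepsilon+4.5\varepsilon$. Thus $15V\le128\varepsilon$, and (3) finishes the proof as before. ∎

**Proof of Theorem 2.** *Part 1, upper bound.* Let $q$ flip each bit independently with probability $\varepsilon/2$, so that $\mathrm{shift}(q)=\varepsilon/2$. The singular values are $(1-\varepsilon)^{|T|}$ for $T\subseteq[d]$. Lemma 2 gives $A(\varepsilon)\le(d+1)^{\ln(2/\varepsilon)/\varepsilon}$. Now apply Theorem 1.

For both lower bounds, put $\beta=53\varepsilon$ and take $(q,b)$ attaining $A(\beta)$. Because $u$ is binary, $\mathrm{shift}(q)=\mathbb E\|z-u\|_1/d$.

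*Part 1, lower bound.* Let $r$ be the largest even integer at most $\ln(1/(6\beta))/(4\beta)$, and set
$$w_u=\big((2u-\mathbf 1)/\sqrt d\big)^{\otimes r}.$$
The Gram matrix has unit diagonal and nonnegative entries. Each row average is the $r$-th moment of an average of $d$ independent signs, which is at most $(r/d)^{r/2}$. Hence $\Sigma\in\mathcal S_N$ for $N=(d/r)^{r/2}$. Since $w_z$ is a unit vector, Jensen's inequality gives
$$\psi(q,\Sigma)\ge\mathbb E\langle w_u,w_z\rangle=\mathbb E\big(1-2\|z-u\|_1/d\big)^r\ge(1-2\beta)^r\ge e^{-4\beta r}\ge6\beta.$$
By (1), $\mathrm{size}(b)\ge\beta\sqrt N$. Theorem 1 gives $n_{\mathrm{act}}(\varepsilon)\ge\varepsilon^2(d/r)^{r/2}$. For small $\varepsilon_0$ we have $r\le\sqrt d$ and $r=\Theta(\log(1/\varepsilon)/\varepsilon)$, so this is at least $d^{r/4-1}$.

*Part 2.* Take orthonormal vectors $w_u$, so that $\Sigma=I\in\mathcal S_{|U|}$. Nearest-neighbor decoding recovers $u$ from $z$ whenever $\|z-u\|_1<d/8$. By Markov's inequality,
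$$\psi(q,I)\ge\mathbb E_z\max_u\Pr[u\mid z]\ge1-8\,\mathrm{shift}(q).$$
For small $\varepsilon_0$, (1) gives $\mathrm{size}(b)\ge(1-8\beta)\sqrt{|U|}\ge\sqrt{|U|}/2$. Theorem 1 then yields the stated bound. Finally, a Hamming ball of radius $d/4$ has uniform measure at most $e^{-d/8}$, so greedy packing produces a set with $|U|\ge e^{d/8}$. ∎

**Proof of Lemma 5.** We first show that, for $1\le i<D$ and any function $Y$ of $Z_i$,
$$\mathbb E\operatorname{Var}(Y\mid Z_{i+1})\ge\frac i{i+1}\Big(1-\frac\eta{D-i}\Big)\mathbb E\operatorname{Var}(Y\mid Z_{i-1}).\tag{5}$$
The left side is half the expected squared difference between the values of $Y$ after two independent deletions from $Z_{i+1}$. The deleted coordinates differ with probability $i/(i+1)$. In that case, the pair can equivalently be generated by drawing $Z_{i-1}$ and separately adding two distinct, uniformly random unrevealed coordinates $e,e'$.

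Condition on $Z_{i-1}$, which leaves $T=D-i+1$ coordinates unrevealed. Let $\varphi_e(X_e)$ be the value of $Y-\mathbb E[Y\mid Z_{i-1}]$ when $e$ is added, and let $\tau=\operatorname{Var}(Y\mid Z_{i-1})$. Then $\sum_e\mathbb E\varphi_e=0$ and $\sum_e\mathbb E\varphi_e^2=T\tau$. Spectral independence gives $\mathbb E(\sum_e\varphi_e)^2\le(1+\eta)T\tau$. So the average of $\mathbb E[\varphi_e\varphi_{e'}]$ over $e\ne e'$ is at most $\eta\tau/(D-i)$. The average of $\frac12\mathbb E(\varphi_e-\varphi_{e'})^2$ is therefore at least $(1-\eta/(D-i))\tau$, which proves (5).

Now put $H_i=\mathbb E[H\mid Z_i]$ and $v_i=\|H_i\|_2^2$ for $i\le j$. By the Markov property, $H_{i-1}=\mathbb E[H_i\mid Z_{i-1}]$, so $v_i$ is nondecreasing. We may assume $v_{j-m}>0$. Let $i_0$ be the first index with $v_{i_0}>0$, so that $r<i_0\le j-m$. For $i\ge i_0$, define $\rho_i=1-v_{i-1}/v_i$. Then $\rho_{i_0}=1$ and
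$$\mathbb E\operatorname{Var}(H_i\mid Z_{i-1})=\rho_iv_i.$$
For $i_0\le i<j$, Cauchy–Schwarz gives $v_i=\mathbb E[H_iH_{i+1}]\le\|\mathbb E[H_i\mid Z_{i+1}]\|_2\sqrt{v_{i+1}}$. Consequently,
$$\mathbb E\operatorname{Var}(H_i\mid Z_{i+1})\le v_i-v_i^2/v_{i+1}=\rho_{i+1}v_i.$$
Substituting both displays into (5) gives
$$(i+1)\rho_{i+1}\ge\Big(1-\frac\eta{D-i}\Big)\,i\rho_i.$$
Here $\eta/(D-i)\le1/2$, and $1-t\ge e^{-2t}$ on $[0,1/2]$. Thus, for $i_0\le i\le j$,
$$i\rho_i\ge r\exp\Big(-2\eta\sum_{t=0}^{j-1}\frac1{D-t}\Big)\ge r\Big(\frac{D-j}D\Big)^{2\eta}\ge rp^{2\eta}.$$
It follows that $v_{j-m}/v_j=\prod_{i=j-m+1}^j(1-\rho_i)\le\exp(-mrp^{2\eta}/D)$. ∎

**Spectral independence of matroid bases.** Let $X$ be the indicator vector of a weighted random basis, with marginals $\theta_e$. The basis generating polynomial of every matroid is log-concave on the positive orthant [24]. Taking the Hessian of its logarithm gives $\operatorname{Cov}(X)\preceq\operatorname{diag}(\theta_e)$. Applying this to the dual matroid gives $\operatorname{Cov}(X)\preceq\operatorname{diag}(1-\theta_e)$. Splitting each coefficient as $c_e=(1-\theta_e)c_e+\theta_ec_e$, we obtain
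$$\operatorname{Var}(c\cdot X)\le2\sum_ec_e^2\big[(1-\theta_e)^2\theta_e+\theta_e^2(1-\theta_e)\big]=2\sum_e\operatorname{Var}(c_eX_e).$$
Conditioning on coordinates gives a weighted random basis of a minor, so Definition 3 holds with $\eta=1$. ∎
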